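# Failure of the 120° Angle Condition in a Multi-Phase Spectral Shape Optimization Problem for Elastic Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garcke, Hüttl, Kahle and Knopf [*Appl. Math. Optim.* 89 (2024)] formally derived sharp-interface optimality conditions for the eigenvalue optimization of multi-material elastic structures. One of them states that interfaces of equal surface tension meet at 120°. We ask whether optimal structures obey this condition. We prove that, for a large perimeter weight, they do if the stress singularity at the junction is weaker than that of a crack. In general they do not. We construct an open set of triples of planar anisotropic materials, with suitable design problems, for which every global minimizer has a triple junction with different angles. The failure persists for arbitrarily large perimeter weights, and the angles depend only on the materials. The junction opens until its stress singularity has exactly the order $r^{-1/2}$, and the resulting configurational force balances the surface tensions.

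## 1. Introduction

In multi-material topology optimization, a design domain is divided among several elastic materials so that the structure becomes stiff or has favorable eigenfrequencies. The problem is usually made well-posed by penalizing the length of the interfaces [1] or a phase-field approximation of it [4, 5, 15]. With three or more phases, the interfaces can meet in triple junctions.

For eigenvalue optimization, the sharp-interface optimality system was obtained in [14] by formally matched asymptotics. It contains Young's law. For equal surface tensions, this law says that the three unit tangents at a junction satisfy
$$\tau_1+\tau_2+\tau_3=0,\tag{1.1}$$
so all angles equal 120°. The same condition was derived for compliance minimization in [4], and it is classical for purely interfacial energies [7].

No elastic term appears in (1.1). However, the displacement near a junction behaves like $r^\alpha$, so the elastic energy in a disc of radius $r$ is of order $r^{2\alpha}$. It is negligible against the interface length only if $\alpha>\frac12$. Moreover, $\alpha$ depends on the angles, which are themselves chosen by the optimizer.

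The threshold $\frac12$ is familiar in mechanics. Junction balances containing an elastic configurational force were formulated in [25], and it was argued in [26] that stresses do not modify wetting angles because the singularities are too weak. The rigorous results on strained films in [9, 12] confirm the classical contact angles. For suitably ordered materials, singularities stronger than that of a crack are excluded [17]. The regularity theory for optimal designs in [2, 13, 22] concerns two phases. The standard example in which bulk energy and length balance at a point is the Mumford–Shah crack tip [6, 10], where the geometry dictates the exponent $\frac12$. We are not aware of an optimal elastic structure that has been shown to violate (1.1).

The main goal of this paper is to show that such structures exist and are stable under perturbations of the materials. We find an open set of triples for which (1.1) is replaced by
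$$\alpha=\tfrac12,\qquad \tau_1+\tau_2+\tau_3+kF=0,\qquad kF\neq0 .\tag{1.2}$$
Here $k$ is the squared amplitude of the singular mode and $F$ is its configurational force. As the perimeter weight tends to infinity, the minimizers converge to a partition with a 120° junction, yet their own angles do not change.

The mechanism is as follows. Suppose that the 120° junction has the exponent $\frac12(1-\varepsilon)$, and zoom in with $t=-\log r$. To leading order, the scaled energy $k$ and the orientation $\phi$ of the junction satisfy
$$\dot k=k(\varepsilon-bk),\qquad \dot\phi=-ck\phi .$$
If $b,c>0$, any small positive initial amplitude grows until it saturates at $\varepsilon/b$. We construct materials with these signs and justify this picture for global minimizers. The construction uses the null Lagrangian shift of plane elasticity [8]. It leads to a non-divergence equation with piecewise constant coefficients, a class known to admit strong singularities [11].

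The paper is organized as follows. Section 2 contains the setting and the main results, and Section 3 the construction of the materials. In Section 4 we describe minimizers down to the first scale at which the elastic energy or the rotation of the junction ceases to be small. In Section 5 we show that no such scale exists and identify the angles. Section 6 provides a concrete design problem.

## 2. Formulation of the problem

### 2.1. General assumptions

- **(A1)** $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain containing $0$, and $\Gamma_D\subset\partial\Omega$ has positive length. The space $H^1_D$ consists of the fields in $H^1(\Omega;\mathbb R^2)$ that vanish on $\Gamma_D$.
- **(A2)** $\mathbb C=(\mathbb C^1,\mathbb C^2,\mathbb C^3)$ is a *triple* of constant elasticity tensors, which have the usual symmetries and are positive definite on symmetric matrices.
- **(A3)** The materials have densities $\rho^i>0$. The structure may also carry an attached mass $0\le\rho_0\in C_c^\infty(\Omega)$, similar to the heavy load in the beam examples of [14].

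We write $\mathcal E(u)$ for the symmetric gradient and $\tau(s)=(\cos s,\sin s)$. The counterclockwise rotation of $v$ by 90° is $v^\perp$, and $v\wedge w=v^\perp\cdot w$.

### 2.2. The optimization problem

Let $\chi=(\Omega_1,\Omega_2,\Omega_3)$ be a partition of $\Omega$ into sets of finite perimeter. Its interface is $\Gamma=\Omega\cap\bigcup_i\partial^*\Omega_i$, and $P(\chi;U)=\mathcal H^1(\Gamma\cap U)$. On $\Omega_i$ we set $\mathbb C_\chi=\mathbb C^i$ and $\rho_\chi=\rho^i+\rho_0$. The principal eigenvalue is
$$\lambda_1^\chi=\min\Big\{\int_\Omega\mathbb C_\chi\mathcal E(w):\mathcal E(w)\;\Big|\;w\in H^1_D,\ \int_\Omega\rho_\chi|w|^2=1\Big\}.$$
For $\gamma>0$ and prescribed positive areas $|\Omega_i|$, we consider
$$\min_\chi\ \ -\lambda_1^\chi+\gamma P(\chi;\Omega).\tag{$\mathcal P$}$$

If uniformly elliptic and bounded coefficients converge in $L^1$, then the eigenvalues converge, and so do the eigenfunctions of simple eigenvalues in $H^1$, up to sign. Hence $(\mathcal P)$ has a minimizer. It is the sharp-interface problem of [14] with $\Psi=-\lambda_1$, three materials, equal surface tensions and no void. By the continuity of $\lambda_1$ and [3], it is the $\Gamma$-limit of the corresponding phase-field problems.

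### 2.3. Cones, exponents and configurational forces

For $\theta=(\theta_1,\theta_2,\theta_3)$, the *cone* $\theta$ is the partition of $\mathbb R^2$ in which phase $i$ fills the sector from the angle $\theta_i$ to $\theta_{i+1}$, where $\theta_4=\theta_1+2\pi$. The cone $\theta^Y=(-\frac\pi3,\frac\pi3,\pi)$ is denoted by $Y$.

A complex number $\alpha$ is an *exponent* if $\operatorname{div}(\mathbb C_\theta\mathcal E(u))=0$ has a nontrivial weak solution $r^\alpha V(\arg x)$ in $\mathbb R^2\setminus\{0\}$. It is *simple* if $V$ is unique up to a factor and there is no solution $r^\alpha(V\log r+V_1)$. It is *leading* if it is simple and, for some $\nu\in(0,\frac12)$, it is the only exponent in the strip $0<\operatorname{Re}\alpha\le\frac12+\nu$ and lies in its interior.

We use the following facts from Kondrat'ev theory [18, 19, 24]. A leading exponent is real and persists under small changes of $(\mathbb C,\theta)$. We denote it by $\alpha(\theta)$ and its mode by $U_\theta$, normalized by $\|\nabla U_\theta\|_{L^2(B_2)}=1$. Both depend smoothly on $(\mathbb C,\theta)$, the mode sector by sector. Every $v\in H^1(B_2)$ with $h=-\operatorname{div}(\mathbb C_\theta\mathcal E(v))\in L^2$ has a *singular coefficient* $a(v)$ such that, for $\varrho\le2$,
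$$|a(v)|+\varrho^{-\frac12-\nu}\|\nabla(v-a(v)U_\theta)\|_{L^2(B_\varrho)}\le C\big(\|\nabla v\|_{L^2(B_2)}+\|h\|_{L^2(B_2)}\big).\tag{2.1}$$
If the strip contains no exponent, then (2.1) holds with $a(v)=0$. The constants are locally uniform in $(\mathbb C,\theta)$, because after straightening the rays a small change of these parameters is a small $L^\infty$ perturbation of the coefficients.

For a displacement $u$ with stress $\sigma=\mathbb C_\chi\mathcal E(u)$, let
$$T(u)=\nabla u^T\sigma-\tfrac12(\sigma:\nabla u)I$$
be the negative Eshelby tensor. With $\tau_j=\tau(\theta_j)$ and $n_j=\tau_j^\perp$, we define
$$F(\theta)=\int_{\partial B_1}T(U_\theta)x\,d\mathcal H^1,\qquad f_j(\theta)=n_j\cdot[T(U_\theta)](\tau_j)\,n_j,\qquad \bar f=\tfrac13\sum_jf_j .$$
Here $[\,\cdot\,]$ is the value on the side into which $n_j$ points minus the value on the other side.

The tensor $T(U_\theta)$ is homogeneous of degree $2\alpha-2$ and divergence free in each sector. Moreover, $\tau_j\cdot Tn_j=\partial_{\tau_j}U_\theta\cdot\sigma n_j$ does not jump. The divergence theorem on an annulus therefore gives
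$$(2\alpha-1)F=\sum_jf_jn_j .\tag{2.2}$$

### 2.4. The main results

A partition has a *triple junction with tangent cone $\theta$* at $z$ if, near $z$, its interface consists of three arcs that are $C^1$ up to their common endpoint $z$ and leave it in the directions $\tau(\theta_j)$, with the phases arranged as in the cone $\theta$. We consider the following conditions on the data.

- **(B1)** Among partitions with the prescribed areas, the perimeter has a unique minimizer $\chi_0$, and $\chi_0=Y$ near $0$.
- **(B2)** The eigenvalue $\lambda_1^{\chi_0}$ is simple, with eigenfunction $w_0$.
- **(B3)** The singular coefficient of $w_0$ at $0$ does not vanish.

**Theorem 2.1.** *Assume (B1) and (B2), and suppose that $Y$ has no exponent with $0<\operatorname{Re}\alpha\le\frac12$. Then, for all sufficiently large $\gamma$, every minimizer of $(\mathcal P)$ has a triple junction near $0$, and its angles equal 120°.*

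**Theorem 2.2.** *There is a nonempty open set $\mathcal U$ of triples with the following properties. For $\mathbb C\in\mathcal U$, the cone $Y$ has a leading exponent less than $\frac12$. There are $\theta^*$ and $k^*>0$, depending only on $\mathbb C$, with*
$$\theta_2^*-\theta_1^*>\tfrac{2\pi}3,\qquad\alpha(\theta^*)=\tfrac12,\qquad f_j(\theta^*)=0,\qquad\sum_j\tau(\theta^*_j)+k^*F(\theta^*)=0,$$
*and the following statements hold.*

*(a) Assume (B1)–(B3). For all sufficiently large $\gamma$, every minimizer of $(\mathcal P)$ has a triple junction with tangent cone $\theta^*$ at a point $z$ near $0$. Its normalized principal eigenfunction $w$ satisfies*
$$\lim_{r\to0}\frac1r\int_{B_r(z)}|\nabla w|^2=\frac{\gamma k^*}4 .$$

*(b) There are a polygon $\Omega$ and prescribed areas such that, for any $\Gamma_D$ and any $\rho^i$, conditions (B1)–(B3) hold with a suitable attached mass.*

**Remark 2.3.** The materials in $\mathcal U$ are anisotropic, and the deviation from 120° that we obtain is small, see (5.2). We do not decide whether (1.1) can fail for isotropic materials or at a junction with the void.

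### 2.5. Further tools

We also use the following known results.

- **(T1)** [16] A weak solution of a planar elasticity system with bounded measurable, uniformly elliptic coefficients and right-hand side in $L^2$ is locally bounded in terms of its $H^1$ norm and the data.
- **(T2)** [21] Let a $C^{1,\beta}$ arc divide a disc. Suppose that $-\operatorname{div}(\mathcal A\nabla v)=h+\operatorname{div}G$, where the system is coercive, $h$ is bounded, and $\mathcal A,G$ are Hölder continuous on each side. In a smaller disc, $\nabla v$ is then Hölder continuous on each side up to the arc. Its norm is bounded in terms of $\|\nabla v\|_{L^2}$, $\|h\|_\infty$ and the piecewise Hölder norm of $G$.
- **(T3)** [23, Chapter 30] The interface of a locally perimeter minimizing planar partition is a locally finite union of segments, which meet in threes at 120°.
- **(T4)** [28] Let planar sets $E_j$ satisfy $P(E_j;B_s(x))\le P(E';B_s(x))+Cs^{3/2}$ for all compactly supported modifications $E'$ in small discs. If they converge in $L^1$ to a half-plane, then their boundaries are eventually local $C^{1,1/4}$ graphs with uniform bounds, and they converge in $C^1$.

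## 3. A critical triple of materials

Let $\partial_\beta$ and $\partial_\phi$ denote the derivatives with respect to $\theta$ in the directions $(-1,1,0)$ and $(1,1,1)$. They correspond to opening the first sector and to rotating the cone.

**Definition 3.1.** A triple is *critical* if the reflection in the $x_1$-axis fixes $\mathbb C^1$ and exchanges $\mathbb C^2$ and $\mathbb C^3$, if $\frac12$ is a leading exponent of $Y$, and if at $\theta^Y$
$$\partial_\beta\alpha>0,\qquad F_1>0,\qquad\partial_\phi\bar f<0 .$$

We use the coordinates $y=(2x_1,2x_2/\sqrt3)$. In them, the unit vectors on the rays of $Y$ are
$$\tau_1=(1,-1),\qquad\tau_2=(1,1),\qquad\tau_3=(-2,0).$$
We also set $\tau_0=-\tau_3$, which lies in the first sector. Let $G_i$ be the symmetric matrices of determinant one for which $G_ix\cdot x$ is a positive multiple of
$$y_1^2+8y_2^2,\qquad9y_1^2-20y_1y_2+12y_2^2,\qquad9y_1^2+20y_1y_2+12y_2^2,$$
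for $i=1,2,3$, respectively. We define
$$(\mathbb C^i)^{-1}\sigma=\mu_iG_i\sigma G_i,\qquad\mu_1=1+\eta,\quad\mu_2=\mu_3=1.\tag{3.1}$$

**Proposition 3.2.** *Arbitrarily close to the triple (3.1) with $\eta=0$, there is a critical triple at which the derivative of $\mathbb C\mapsto\alpha(\theta^Y)$ does not vanish.*

*Proof.* **Step 1: Reduction to first-order systems.** Let $u$ be a homogeneous solution of degree $\alpha$, where $\operatorname{Re}\alpha>0$, with stress $\sigma$. The field $g=\alpha^{-1}(\operatorname{cof}\sigma)x$ is continuous and satisfies $\nabla g=\operatorname{cof}\sigma$. In the $i$-th sector let $\psi=u+\mu_ig$. Since $G\sigma G=(G:\sigma)G-\operatorname{cof}\sigma$ when $\det G=1$, and $(\operatorname{cof}\sigma)\sigma=(\det\sigma)I$, we obtain
$$\mathcal E(\psi)=\mu_i(G_i:\sigma)G_i,\qquad T(u)=\nabla\psi^T\sigma-\tfrac12\mu_i(G_i:\sigma)^2I.\tag{3.2}$$
The field $\psi$ is continuous across the third ray and increases by $\eta g$ on entering the first sector.

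We regard $g$ and $\psi$ as covectors and use their components in the coordinates $y$. This changes wedge products only by a positive factor. Write the $i$-th quadratic form as a multiple of $y_1^2+s_iy_1y_2+d_iy_2^2$, and set
$$\Pi_i=\begin{pmatrix}0&1\\-d_i&s_i\end{pmatrix},\qquad Z_i(y)=y_1I+y_2\Pi_i .$$
The real span of $I$ and $\Pi_i$ is a copy of the complex numbers, in which $\Pi_i$ corresponds to its eigenvalue $p_i$ with $\operatorname{Im}p_i>0$. Conjugation corresponds to the adjugate $A\mapsto\tilde A$, which satisfies $v\wedge\tilde Aw=Av\wedge w$.

By (3.2), we have $\partial_{y_2}\psi=\tilde\Pi_i\partial_{y_1}\psi$. If $\psi=0$, then $G_i:\sigma=0$, which together with the symmetry of $\nabla g$ means $\partial_{y_2}g=\Pi_i\partial_{y_1}g$. The homogeneous solutions of these two systems are
$$\psi=\tilde Z_i^\alpha c_i,\qquad g=Z_i^\alpha b_i\tag{3.3}$$
with constant vectors $b_i,c_i$. Conversely, for $\eta=0$, every continuous $g$ of this form yields a solution $u=-g$.

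The principal square roots of $Z_1(\tau_2)Z_1(\tau_0)^{-1}$ and $Z_2(\tau_2)Z_2(\tau_3)^{-1}$ are
$$N=\begin{pmatrix}1&1/4\\-2&1\end{pmatrix},\qquad S=\begin{pmatrix}-1/2&-3/4\\1&7/6\end{pmatrix}.$$
They satisfy $N^2=2N-\frac32I$ and $S^2=\frac23S-\frac16I$.

**Step 2: The exponents for $\eta=0$.** We split $g$ and $\psi$ into parts that are even and odd under the reflection. A nontrivial continuous $g$ as in (3.3) exists exactly if $e_1$ or $e_2$ is an eigenvector of $S^{-2\alpha}N^{2\alpha}$. The same holds for $\psi$ with $\tilde S^{-2\alpha}\tilde N^{2\alpha}$.

Each factor acts on slopes as a Möbius map fixing $p_i$ and $\bar p_i$. If $\alpha$ is not real, both factors map the closed upper half-plane into its interior, or both do so for the lower half-plane. No real slope is then fixed, so $\alpha$ must be real.

For $0<\alpha\le\frac12$, each factor turns every vector by an angle in $(0,\pi)$, clockwise for $g$ and counterclockwise for $\psi$. The total angle has a positive derivative with respect to $\alpha$. At $\alpha=\frac12$,
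$$S^{-1}N=\begin{pmatrix}-2&25/4\\0&-9/2\end{pmatrix},\qquad\tilde S^{-1}\tilde N=\begin{pmatrix}-12&-15/4\\20&11/2\end{pmatrix}.$$
The first matrix turns $e_1$ by exactly $\pi$ and $e_2$ by less. The second turns both by less than $\pi$. Hence $0<\operatorname{Re}\alpha\le\frac12$ forces $\psi=0$, $\alpha=\frac12$ and, up to a factor,
$$g(\tau_0)=(1,0),\qquad g(\tau_2)=(1,-2),\qquad g(\tau_3)=(-2,0).$$

For symmetric cones, the even exponent is a zero of $D=N^{2\alpha}(1,0)\wedge S^{2\alpha}(-2,0)$, and the monotonicity of the angle gives $\partial_\alpha D>0$. A solution with a logarithmic term would have a homogeneous $\psi$, hence $\psi=0$, and its matching conditions would force $\partial_\alpha D=0$. Thus $\frac12$ is simple and leading.

**Step 3: Opening the first sector.** Turn $\tau_2$ with angular velocity $\sqrt3$ and keep $\tau_3$ fixed. Then $\dot\tau_2=\tau_2+2\tau_3$, so that $\dot N=\frac12N-N^{-1}$ and $\dot S=\frac12S+S^{-1}$. Therefore
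$$\dot D=g(\tau_2)\wedge\big(S^{-1}g(\tau_3)+N^{-1}g(\tau_0)\big)=(1,-2)\wedge(-\tfrac{20}3,0)=-\tfrac{40}3,$$
and $\partial_\beta\alpha>0$.

**Step 4: The force.** For $\eta=0$ and all cones near $Y$, the leading mode has $\psi=0$ and hence $T=0$. For small $\eta$ we have $\psi=\eta\psi_0+O(\eta^2)$. Here $\psi_0$ is the unique field of the form (3.3) that is continuous across the third ray and increases by $g$ on entering the first sector. From now on, $g$ denotes the field for $\eta=0$.

Since $\sigma v^\perp=(\partial_vg)^\perp$, formula (3.2) gives $T=\eta T_0+O(\eta^2)$, where
$$w\cdot T_0v^\perp=\partial_vg\wedge\partial_w\psi_0\qquad\text{for all }v,w.\tag{3.4}$$
By (3.3), the right-hand side is symmetric in $v$ and $w$. The function $H=g\wedge\psi_0=Z_i^{2\alpha}b_i\wedge c_i$ is continuous, and for $\alpha=\frac12$ it is linear in each sector.

On $Y$, the matching condition $\tilde N\psi_0(\tau_0)-\tilde S\psi_0(\tau_3)=g(\tau_2)$ gives
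$$\psi_0(\tau_0)=(-\tfrac25,0),\qquad\psi_0(\tau_3)=(-\tfrac65,0),\qquad H=-\tfrac85y_2 .$$
Thus $b_i\wedge c_i=0$ and $\Pi_ib_i\wedge c_i=-\frac85$. Parametrize the unit circle by the polar angle $s$. By (3.4), the first component of $T_0x$ is a positive multiple of
$$-\partial_sg\wedge\partial_{y_1}\psi_0=-\tfrac14\,(Z_i^{-1}\partial_sZ_i)b_i\wedge c_i .$$
The coefficient of $\Pi_i$ in $Z_i^{-1}\partial_sZ_i$ is positive, because $\arg(y_1+p_iy_2)$ increases with $s$. So this expression is positive, and $\partial_\eta F_1>0$.

**Step 5: The torque.** By (3.4), its symmetry and homogeneity, $n_j\cdot T_0n_j=\frac\alpha2\partial_{n_j}H$ at $\tau_j$. Rotate the cone $Y$, together with $\tau_0$, by an angle $\phi$. By reflection symmetry, $\alpha=\frac12+O(\phi^2)$. A continuous function that is linear on three sectors of 120° satisfies $[\partial_{n_j}H]=\frac2{\sqrt3}\sum_{l=1}^3H(\tau_l)$. Up to $O(\phi^2)$, the quantity $\partial_\eta\bar f$ is therefore a positive multiple of $H(\tau_0)+H(\tau_3)$.

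With angular velocity $\sqrt3$ we have $\dot\tau_2=\tau_2+2\tau_3$ and $\dot\tau_3=-\tau_3-2\tau_2$. This gives
$$\dot N=N-N^3-N^{-1}=\tfrac53I-\tfrac56N,\qquad\dot S=S+S^3+S^{-1}=\tfrac{35}9I-\tfrac{85}{18}S .$$
Keep the first component of $g(\tau_0)$ equal to one. By symmetry, the derivatives of the values of $g$ and $\psi_0$ at $\tau_0$ and $\tau_3$ then have vanishing first components. Differentiating $Ng(\tau_0)=Sg(\tau_3)=g(\tau_2)$ and the matching condition for $\psi_0$ yields
$$\dot g(\tau_0)=(0,-\tfrac{28}3),\qquad\dot g(\tau_3)=(0,-\tfrac{44}3),\qquad\dot g(\tau_2)=(-\tfrac32,-\tfrac{23}3),$$
$$\dot\psi_0(\tau_0)=(0,-\tfrac{728}{45}),\qquad\dot\psi_0(\tau_3)=(0,\tfrac{196}{45}).$$
Hence $\dot H(\tau_0)=-\frac{896}{45}$ and $\dot H(\tau_3)=-\frac{1184}{45}$, and so $\partial_\eta\partial_\phi\bar f<0$.

**Step 6: Tuning the exponent.** Replace $G_i$ by $D_tG_iD_t$, where $D_t=\operatorname{diag}(e^{-t},e^t)$. The substitution $u\mapsto D_tu(D_t\,\cdot)$ shows that the new exponents of $Y$ are the old exponents of the symmetric cone $D_tY$. Step 3 thus gives $\partial_t\alpha\ne0$, and we can choose $t=t(\eta)=O(\eta)$ with $\alpha(\theta^Y)=\frac12$. For $\eta=0$, the quantities $F$ and $\bar f$ vanish for all small $t$ and all cones near $Y$. By Steps 2–5, the resulting triple is critical for small $\eta>0$. ∎

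## 4. Analysis of almost minimizers

### 4.1. Localizing the optimization problem

**Definition 4.1.** A partition $\chi$ and a field $u\in H^1$ form an *almost minimizer* in a disc, with body force $h\in L^\infty$ and constant $\Lambda$, if the following conditions hold.

- **(M1)** $-\operatorname{div}(\mathbb C_\chi\mathcal E(u))=h$.
- **(M2)** If $\chi'$ differs from $\chi$ only in a compact subset of a disc $B$ of radius $r$, then
$$P(\chi;B)\le P(\chi';B)+C_0\int_B|\nabla u|^2+\Lambda r^2 .$$
- **(M3)** For all compactly supported $C^1$ fields $X$,
$$\Big|\int_\Gamma\operatorname{div}_\Gamma X\,d\mathcal H^1+\int T(u):\nabla X\Big|\le\Lambda\int|\nabla X| .$$

Here $C_0$ is the constant provided by the next lemma. It depends only on the ellipticity bounds of the triple. The rescaling $u\mapsto r^{-1/2}u(z+r\,\cdot)$ preserves the definition, multiplying $h$ by $r^{3/2}$ and $\Lambda$ by $r$.

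**Lemma 4.2.** *Assume (B1) and (B2). As $\gamma\to\infty$, the minimizers $\chi$ of $(\mathcal P)$ converge to $\chi_0$ in $L^1$, and their eigenfunctions $w$ converge to $w_0$ in $H^1$, up to sign. There are $r_0$ and $\Lambda$, independent of $\gamma$, such that for large $\gamma$ the pair $(\chi,u)$ with $u=\sqrt{2/\gamma}\,w$ is an almost minimizer in $B_{r_0}$. Its body force satisfies $\|h\|_\infty\le C\gamma^{-1/2}$.*

*Proof.* Since $\lambda_1$ is bounded over all partitions, $P(\chi;\Omega)\le P(\chi_0;\Omega)+C/\gamma$. The convergence statements follow from (B1) and (B2). By (T1), $w$ is locally bounded uniformly in $\gamma$. This gives (M1) with $h=\lambda_1^\chi\rho_\chi u$.

Let $\chi'$ be a competitor in $B\subset B_{r_0}$, and set
$$q(v)=\int_\Omega\mathbb C_{\chi'}\mathcal E(v):\mathcal E(v)-\lambda_1^\chi\rho_{\chi'}|v|^2 .$$
For small $r_0$ and large $\gamma$, every $v\in H_D^1$ with $\int\rho_\chi v\cdot w=0$ satisfies
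$$q(v)\ge\tfrac12\int_{B_{r_0}}\mathbb C_{\chi'}\mathcal E(v):\mathcal E(v)+c\|v\|_{H^1}^2 .$$
Otherwise, take normalized counterexamples with $r_0\to0$, $\gamma\to\infty$ and $c\to0$. Their weak limit vanishes by (B2), and this contradicts Korn's inequality.

Write the normalized principal eigenfunction of $\chi'$ as $tw+v$ with such a $v$. Then $|t|\le2$ and $\lambda_1^{\chi'}-\lambda_1^\chi=q(tw+v)$. By the equation for $w$, the terms of $q(tw+v)$ containing $w$ reduce to integrals over $B$ against $\mathbb C_{\chi'}-\mathbb C_\chi$ and $\rho_{\chi'}-\rho_\chi$. Young's inequality gives
$$\lambda_1^{\chi'}\ge\lambda_1^\chi-2C_0\int_B|\nabla w|^2-Cr^2,$$
where $C_0$ depends only on the ellipticity bounds.

Fix two smooth vector fields, supported away from $B_{r_0}$, whose flows change the areas of $\chi_0$ in linearly independent directions. For partitions near $\chi_0$, they correct an area error $s$ while changing $P$ and $\lambda_1$ by at most $Cs$. This proves (M2).

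The simple eigenvalue is differentiable along smooth flows, so the Lagrange multiplier rule applies to $P-\lambda_1/\gamma$. Testing it with the two fixed fields bounds the multipliers. The first variation consists of the expression in (M3) and of integrals of bounded functions against $\operatorname{div}X$ and $X$. This proves (M3). ∎

### 4.2. Regularity away from the junction

The next two lemmas adapt the decay argument used for two phases in [13, 22]. All constants are locally uniform in the triple. We set
$$\kappa(x,r)=\frac1r\int_{B_r(x)}|\nabla u|^2+r^3\|h\|_\infty^2 .$$

We use two standard compactness facts. First, if $\kappa+\Lambda\to0$ on a fixed disc, then (M2) implies that a subsequence of the partitions converges to a perimeter minimizing one, together with the length measures. Second, if the partitions converge in $L^1$, then a subsequence of $u/\sqrt\kappa$ converges modulo constants to a solution of the limit system with bounded body force. This convergence is strong in $H^1_{\rm loc}$, as one sees by testing with a cut-off of the difference.

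**Lemma 4.3.** *There is $\delta_0>0$ such that $\kappa(x,r)+\Lambda r\le\delta_0$ and $P(\chi;B_r(x))\le\frac94r$ imply*
$$\kappa(x,s)\le C(s/r)^{1/2}\kappa(x,r)\qquad\text{for all }s\le r.$$

*Proof.* Let $\ell(s)=P(\chi;B_s(x))$. Comparison with the cone over the trace on $\partial B_s(x)$ gives
$$(\ell(s)/s)'\ge-\big(C_0\kappa(x,s)+\Lambda s\big)/s .\tag{4.1}$$

Consider a perimeter minimizing partition of $B_1$ of length at most $\frac52$. By monotonicity and (T3), it has no junction in $B_{1/7}$, and at most one of its segments meets $B_{1/14}$. By (T2), solutions of the corresponding system have uniformly bounded gradients in $B_{1/28}$.

Compactness now yields a fixed $\varrho\in(0,1)$ such that $\kappa(x,\varrho s)\le\varrho^{1/2}\kappa(x,s)$ whenever $\ell(s)\le\frac52s$ and $\kappa(x,s)+\Lambda s$ is small. As long as this decay holds, (4.1) gives $\ell(s)/s\le\frac94+C\delta_0\le\frac52$. We can therefore iterate indefinitely. ∎

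Let $d(z,r)$ be the minimum of $r^{-2}|\{\chi\ne Y'\}\cap B_r(z)|$ over all rotated copies $Y'$ of $Y$ centered at $z$.

**Lemma 4.4.** *For each small $\delta>0$ there is $\delta_1>0$ with the following property. Suppose that $d(z,3R)+\kappa(z,3R)+\Lambda R\le\delta_1$. In the annulus $R/2<|x-z|<2R$, the interface then consists of three arcs $r\mapsto z+r\tau(\theta_j(r))$. Both $\theta_j$ and the angles $\vartheta_j$ of the outward tangents are within $\delta/2$ of the angles of $Y'$. The functions $\vartheta_j$ are Lipschitz. With the arc length $l$ and $n=\tau(\vartheta_j)^\perp$, we have*
$$\frac{d\vartheta_j}{dl}=-n\cdot[T(u)]n+O(\Lambda),\qquad\sum_j\tau(\vartheta_j(r))+\int_{\partial B_r(z)}T(u)\frac{x-z}r\,d\mathcal H^1=O(\Lambda r),\tag{4.2}$$
$$r|\vartheta'(r)|+\Big|\sum_j\tau(\vartheta_j(r))\Big|\le C\big(\kappa(z,3R)+\Lambda R\big).\tag{4.3}$$

*Proof.* Rescale to $R=1$ and take a sequence with $\delta_1\to0$, whose partitions converge to some $Y'$. Lemma 4.3 applies with radius $\frac1{10}$ at all points near the closed annulus. Hence $\omega(s)=\sup_x(C_0\kappa(x,s)+\Lambda s)$, taken over these points, is at most $o(1)s^{1/2}$.

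Suppose that $P(\Omega_i;B_s(x))<s/4$. Then the indicator function of $\Omega_i$ is constant on a circle about $x$ of radius between $s/2$ and $s$. If its value is one, we fill the enclosed disc with phase $i$. If it is zero, we merge the enclosed part of $\Omega_i$ into the phase with which it shares the most boundary. In both cases (M2) gives
$$P(\Omega_i;B_{s/2}(x))\le2s\,\omega(s).$$
Iterating, we see that $x\notin\partial^*\Omega_i$.

Away from the boundary of the $i$-th sector of $Y'$, the initial assumption eventually holds locally uniformly. Indeed, the total length converges and each perimeter is lower semicontinuous, so each perimeter converges. Thus only two phases meet near each ray, and there is no interface elsewhere in the annulus. Now (T4) gives the arcs, and (T2) gives piecewise continuity of $\nabla u$ with $|\nabla u|^2\le C\kappa(z,3R)/R$.

We obtain the first identity in (4.2) from (M3) with fields concentrating on an arc. The second follows with fields approximating a constant vector times the indicator function of $B_r(z)$. Together they imply (4.3). ∎

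### 4.3. Locating the junction

**Lemma 4.5.** *For each small $\delta>0$ there is $\delta_2>0$ such that the following holds. Let $(\chi,u)$ be an almost minimizer in $B_8$ with*
$$\kappa(0,8)+8\Lambda+|\{\chi\neq Y\}|\le\delta_2 .\tag{4.4}$$
*Then there are $z\in B_1$ and $r_*\in[0,2]$ such that, for $r_*<r\le2$, the interface is given by three arcs as in Lemma 4.4, applied with $R=r$. They satisfy $|\vartheta-\theta^Y|\le\delta$ and $|\vartheta-\theta|\le\delta$ in the maximum norm. If $r_*>0$, then*
$$\kappa(z,r_*)+\Lambda r_*\ge\delta_2\qquad\text{or}\qquad|\vartheta(r_*)-\theta^Y|=\delta.\tag{4.5}$$
*If the left-hand side of (4.4) tends to zero, then $z\to0$, $r_*\to0$, and $\theta,\vartheta\to\theta^Y$ locally uniformly on $(0,2]$.*

*Proof.* Fix $\delta'$ much smaller than $\delta_1$. Consider a perimeter minimizing partition with $d(z,R)\le\delta'$. By Lemma 4.4, its interface meets $\partial B_{R/2}(z)$ in exactly three points. Inside this circle it is their Steiner tripod, which is a rotated copy of $Y$ with center within $C\delta'R$ of $z$.

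By compactness, there is thus $\delta_2\le\delta'$ with the following property. If $d(z,R)\le\delta'$ and $\kappa(z,R)+\Lambda R\le\delta_2$, then $d(z',R/4)\le\delta'$ for some $z'$ with $|z'-z|\le C\delta'R$.

We iterate this, starting from $B_8$, until the bound on $\kappa+\Lambda R$ fails. Let $z$ and $r_{**}$ be the last center and radius. If the bound never fails, let $z$ be the limit of the centers and $r_{**}=0$. Lemma 4.4 applies about $z$ for all $R\in(r_{**},2]$. We define $r_*$ as the infimum of all $r>r_{**}$ such that $|\vartheta-\theta^Y|\le\delta$ on $[r,2]$. This gives (4.5).

If the left-hand side of (4.4) tends to zero, the iteration eventually passes each fixed radius $R$. Comparison with $Y$ then gives $\limsup|z|\le C\delta'R$, and so $z\to0$. The remaining limits follow from Lemma 4.4. ∎

Since $r\theta_j'=\tan(\vartheta_j-\theta_j)$, we have $(r\sin(\vartheta_j-\theta_j))'=r\cos(\vartheta_j-\theta_j)\vartheta_j'$. Consequently,
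$$r|\theta'(r)|+|\vartheta(r)-\theta(r)|\le\frac Cr\Big(r_*+\int_{r_*}^rs|\vartheta'(s)|\,ds\Big).\tag{4.6}$$

**Lemma 4.6.** *Let $q=\nu$ if $Y$ has no exponent in the strip $0<\operatorname{Re}\alpha\le\frac12+\nu$. Let $q=-\frac14$ if the triple is sufficiently close to a fixed critical one. If $\delta$ is small, then in Lemma 4.5*
$$\kappa(z,s)\le C(s/r)^q\,\kappa(z,r)\qquad\text{for }r_*\le s\le r\le6,\ s>0.\tag{4.7}$$

*Proof.* For the partition $Y$, estimate (2.1) gives $\kappa(0,\varrho)\le C\varrho^{2\nu}\kappa(0,1)$ in the first case. For the critical triple it gives $\kappa(0,\varrho)\le C\kappa(0,1)$.

By compactness, there is a fixed $\varrho$ with $\kappa(z,\varrho r)\le\varrho^q\kappa(z,r)$ whenever $\chi$ differs from $z+Y$ on a sufficiently small fraction of $B_r(z)$. For small $\delta$, this is the case if $Cr_*\le r\le2$. We iterate, and use $\kappa(z,s)\le(r/s)\kappa(z,r)$ on the remaining bounded ranges of scales. ∎

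From now on, $\delta$ and $\delta_2$ are fixed.

*Proof of Theorem 2.1.* We rescale a small disc about $0$ to $B_8$ and then take $\gamma$ large. By Lemma 4.2, the left-hand side $\delta''$ of (4.4) becomes as small as we wish. By (4.3) and (4.7),
$$\kappa(z,r)+r|\vartheta'(r)|+\Big|\sum_j\tau(\vartheta_j(r))\Big|\le C\delta''r^\nu .$$
This excludes both alternatives in (4.5), so $r_*=0$. It also shows that $\vartheta(r)$ has a limit as $r\to0$ and that the limit satisfies (1.1). ∎

## 5. Comparison of the leading order terms

### 5.1. The reduced system

We fix a critical triple $\mathbb C_0$ from Proposition 3.2. For triples $\mathbb C$ near $\mathbb C_0$, let $\varepsilon=1-2\alpha(\theta^Y)$, and define
$$\mathcal U=\{\mathbb C:\ |\mathbb C-\mathbb C_0|<K\varepsilon,\ \ \varepsilon<\varepsilon_0\}.$$
We fix $K$ so large that this open set is nonempty for every $\varepsilon_0>0$. The number $\varepsilon_0$ will be taken small. The constants below do not depend on $\mathbb C\in\mathcal U$.

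At $\theta^Y$, we have $\sum_jc_jn_j=0$ only if all $c_j$ are equal. The implicit function theorem therefore gives a smooth solution $\Theta(k,\phi)$ of
$$\sum_j\tau(\Theta_j)+kF(\Theta)=0,\qquad\tfrac13\sum_j(\Theta_j-\theta_j^Y)=\phi .$$
For $\mathbb C_0$, the vector $F(\theta^Y)$ is horizontal by symmetry, and
$$\Theta=\theta^Y+\phi\,(1,1,1)+\tfrac{kF_1}{\sqrt3}(-1,1,0)+O(k^2+\phi^2).$$

Let $A=1-2\alpha(\Theta)$ and $B=\bar f(\Theta)$. For $\mathbb C_0$, the function $A$ is even in $\phi$ and $B$ is odd. By Definition 3.1, the numbers
$$b=\tfrac2{\sqrt3}F_1\,\partial_\beta\alpha,\qquad c=-\partial_\phi\bar f$$
are positive. For $\mathbb C\in\mathcal U$ we have $A(0,0)=\varepsilon$ and $B(0,0)=O(\varepsilon)$. Moreover,
$$\frac{\partial(A,B)}{\partial(k,\phi)}=-\begin{pmatrix}b&0\\0&c\end{pmatrix}+O(\varepsilon)\qquad\text{for }(k,\phi)=O(\varepsilon).\tag{5.1}$$

Hence $(A,B)$ has a zero with $k^*=\varepsilon/b+O(\varepsilon^2)$ and $\phi^*=O(\varepsilon)$. We set $\theta^*=\Theta(k^*,\phi^*)$. Then $\sum_jf_j=0$, and $\sum_jf_jn_j=0$ by (2.2), so all $f_j(\theta^*)$ vanish. Finally,
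$$\theta_2^*-\theta_1^*=\frac{2\pi}3+\frac\varepsilon{\partial_\beta\alpha}+O(\varepsilon^2).\tag{5.2}$$
Thus $(\theta^*,k^*)$ has the properties listed in Theorem 2.2.

### 5.2. Passing from one scale to the next

**Proposition 5.1.** *If $\varepsilon_0$ is small, then for each $\mathbb C\in\mathcal U$ there is $\delta_3>0$ with the following property. Let $(\chi,u)$ be an almost minimizer in $B_8$ such that, for some $a\ne0$,*
$$|a|+\Lambda+|\{\chi\ne Y\}|\le\delta_3,\qquad\|\nabla(u-aU_{\theta^Y})\|_{L^2(B_8)}+\|h\|_\infty\le\delta_3|a| .$$
*Then $\chi$ has a triple junction with tangent cone $\theta^*$ at a point $z\in B_1$, and $r^{-1}\int_{B_r(z)}|\nabla u|^2\to k^*/2$ as $r\to0$.*

*Proof.* We take $z,r_*,\theta,\vartheta$ from Lemma 4.5. Let $r_n=L^{-n}$, where $L\ge3$ is fixed in Step 2, and let $\theta^n=\theta(r_n)$.

Let $\Psi_n:B_2\to B_2$ be the map that preserves each circle $\partial B_\varrho$, is affine in the angle on each sector of the cone $\theta^n$, and sends $\theta_j^n$ to $\theta_j(\max\{\varrho r_n,r_*\})$. These maps are uniformly bi-Lipschitz. We set
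$$u_n(x)=r_n^{-1/2}u\big(z+r_n\Psi_n(x)\big).$$
Let $a_n\nabla U_{\theta^n}$ be the orthogonal projection of $\nabla u_n$ onto $\nabla U_{\theta^n}$ in $L^2(B_2)$. The position in the reduced system is described by
$$k_n=a_n^2,\qquad\phi_n=\tfrac13\sum_j(\vartheta_j(r_n)-\theta_j^Y),\qquad x_n=(k_n-k^*,\phi_n-\phi^*).$$
The errors in the mode and in the geometry are
$$R_n=\frac{\|\nabla(u_n-a_nU_{\theta^n})\|_{L^2(B_2)}}{|a_n|},\qquad m_n=\sup_{r_*<s\le2r_n}\Big(\frac s{r_n}\Big)^{1/3}s|\vartheta'(s)|+\Big(\frac{r_*}{r_n}\Big)^{1/3}+\varepsilon^2r_n,$$
and we write $e_n=R_n+m_n$. We fix $K_1$ with $|(k^*,\phi^*)|\le K_1\varepsilon$ and prove by induction that
$$r_n>r_*,\quad a_n\ne0,\quad|x_n|\le3K_1\varepsilon,\quad R_n\le\varepsilon,\quad r_n^{3/2}\|h\|_\infty\le\varepsilon^2r_n|a_n|.\tag{$I_n$}$$

As $\delta_3\to0$, Lemma 4.5 shows that $\nabla u_0/a\to\nabla U_{\theta^Y}$ in $L^2(B_2)$ and $\phi_0\to0$. For small $\delta_3$ we therefore have $(I_0)$, together with $|x_0|\le2K_1\varepsilon$ and $R_0+\Lambda+\kappa(z,6)\le\varepsilon^2$. We now assume $(I_0),\dots,(I_n)$.

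**Step 1: A rough bound.** By $(I_n)$, we have $\kappa(z,2r_n)\le Ck_n\le C\varepsilon$. Also $\kappa(z,6r_n)\le C\varepsilon$, by $(I_{n-1})$ or by the initial bound. Estimates (4.3) and (4.7) give
$$\kappa(z,s)+s|\vartheta'(s)|\le C\varepsilon(r_n/s)^{1/4}\qquad\text{for }r_*<s\le2r_n.\tag{5.3}$$
Moreover, (4.3) and $|\phi_n|\le C\varepsilon$ imply $|\vartheta(r_n)-\theta^Y|\le C\varepsilon$. In view of (5.3), either alternative in (4.5) requires
$$r_*\le C\varepsilon^4r_n .\tag{5.4}$$
In particular, $r_{n+1}>r_*$ and $m_n\le C\varepsilon$. By (4.6), also $|\theta^n-\theta^Y|\le C\varepsilon$.

**Step 2: The amplitude.** By (4.6), we have $s|\theta'(s)|\le Cm_n(r_n/s)^{1/3}$. The coefficients of the system for $u_n$ therefore differ from $\mathbb C_{\theta^n}$ by at most
$$Cm_n\max\{|x|,r_*/r_n\}^{-1/3}.$$
This bound also holds in $B_{r_*/r_n}$, where we use only that the coefficients are bounded.

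By (4.7), $\int_{B_\varrho}|\nabla u_n|^2\le C\varrho^{3/4}k_n$ for $\varrho\ge r_*/r_n$. Since $\frac34>\frac23$, we can sum over dyadic annuli. Using also the last bound in $(I_n)$, we find that $\operatorname{div}(\mathbb C_{\theta^n}\mathcal E(u_n))$ has norm at most $Cm_n|a_n|$ in $H^{-1}(B_2)$.

We can thus write $u_n=a_nU_{\theta^n}+v+v'$, where $v'\in H_0^1(B_2)$, the field $v$ solves the homogeneous system on the cone $\theta^n$, and
$$\|\nabla v'\|_{L^2}\le Cm_n|a_n|,\qquad\|\nabla v\|_{L^2}\le(R_n+Cm_n)|a_n| .$$
We apply (2.1) to $v$ with $\varrho=2/L$.

Next, $u_{n+1}=L^{1/2}u_n(\Xi/L)$, where $\Xi$ is the piecewise affine change of angle that takes the cone $\theta^{n+1}$ to the cone $\theta^n$. We have
$$\|\nabla(U_{\theta^n}\circ\Xi-U_{\theta^{n+1}})\|_{L^2(B_2)}\le C|\theta^{n+1}-\theta^n|\le C_Lm_n .$$
For $\varepsilon$ small in terms of $L$, it follows that $R_{n+1}\le CL^{-\nu}R_n+C_Lm_n$, where $C$ is independent of $L$. We fix $L$ with $CL^{-\nu}\le\frac12$ and obtain
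$$k_{n+1}=k_nL^{1-2\alpha(\theta^n)}\big(1+O(e_n)\big),\qquad R_{n+1}\le\tfrac12R_n+Cm_n.\tag{5.5}$$
In particular, $a_{n+1}\neq0$, and the last bound in $(I_{n+1})$ holds.

**Step 3: The interfaces.** Fix $M\ge L$, and let $\varepsilon$ be small in terms of $M$. On the annulus $\frac1{2M}<|x|<2$, the coefficients of the system for $u_n$ differ from $\mathbb C_{\theta^n}$ by $O_M(m_n)$ in the piecewise Lipschitz norm. By (T2),
$$|\nabla(u_n-a_nU_{\theta^n})|\le C_Me_n|a_n|\qquad\text{for }1/M\le|x|\le1 .$$
We insert this into (4.2). For $r_n/M\le s\le r_n$, this gives
$$-s\vartheta_j'(s)=k_n(s/r_n)^{2\alpha(\theta^n)-1}f_j(\theta^n)+O_M(k_ne_n+\Lambda r_n).\tag{5.6}$$
The force balance becomes $\sum_j\tau(\theta_j^n)+k_nF(\theta^n)=O(e_n)$. Since $|\theta^n-\vartheta(r_n)|\le Cm_n$, we conclude that
$$\theta^n=\Theta(k_n,\phi_n)+O(e_n).\tag{5.7}$$

Because $f_j(\theta^*)=0$, we have $f_j(\theta^n)=O(\varepsilon)$. So (5.6) gives $s|\vartheta'(s)|\le C_M\varepsilon^2$ on $[r_n/M,r_n]$. The same bound holds on $[r_n,2r_n]$, by the previous induction step or by the initial bound. Using (5.3) at the smaller scales, together with (5.4), we get
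$$m_n\le C_M\varepsilon^2+CM^{-1/12}\varepsilon+C\varepsilon^{4/3}.$$
Since $M$ is arbitrary, $m_n=o(\varepsilon)$ as $\varepsilon\to0$, uniformly in $n$. By (5.5) and $R_0\le\varepsilon^2$, also $e_n=o(\varepsilon)$ and $R_{n+1}=o(\varepsilon)$.

**Step 4: Closing the induction.** We integrate (5.6) over $[r_{n+1},r_n]$ and use (5.1), (5.5) and (5.7). This yields
$$x_{n+1}=x_n-k_n\log L\,\Big(\operatorname{diag}(b,c)\,x_n+O(\varepsilon|x_n|+e_n)\Big)+O(\Lambda r_n).$$
For some $c'>0$ we therefore have
$$|x_{n+1}|\le(1-c'k_n)|x_n|+Ck_ne_n+C\varepsilon^2r_n.\tag{5.8}$$
Hence $|x_{n+1}|\le\max\{|x_n|,o(\varepsilon)\}+C\varepsilon^2r_n$. Iterating from $n=0$ gives $|x_{n+1}|\le2K_1\varepsilon+C\varepsilon^2$, which completes the proof of $(I_{n+1})$. In particular, $r_*=0$.

**Step 5: Convergence.** By (5.1), (5.5) and (5.7),
$$\log(k_{n+1}/k_n)=\log L\,\big(\varepsilon-bk_n+o(\varepsilon)\big).$$
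Thus $k_n$ grows geometrically while $k_n\le k^*/2$, and $k_n\ge k^*/4$ for all large $n$.

Let $\bar x=\limsup|x_n|$ and $\bar e=\limsup e_n$. Then (5.8) gives $\bar x\le C\bar e$. On the other hand, (5.7) and $f_j(\theta^*)=0$ give $|f_j(\theta^n)|\le C(|x_n|+e_n)$. By (5.5) and (5.6), it follows that
$$\bar e\le C\limsup_{n\to\infty}m_n\le C\limsup_{s\to0}s|\vartheta'(s)|\le C\varepsilon(\bar x+\bar e).$$
For small $\varepsilon$, these inequalities force $\bar x=\bar e=0$.

Consequently, $\theta(r)$ and $\vartheta(r)$ tend to $\theta^*$ as $r\to0$. Moreover, $k_n\to k^*$ and $R_n\to0$. The energy limit now follows from $\int_{B_\varrho}|\nabla U_{\theta^*}|^2=\varrho/2$. ∎

*Proof of Theorem 2.2(a).* We rescale the pair from Lemma 4.2 from $B_{8r}$ to $B_8$. With $\alpha=\alpha(\theta^Y)$, we set
$$a=\sqrt{2/\gamma}\;r^{\alpha-1/2}a(w_0),$$
which is nonzero by (B3). By (2.1) and the convergence $w\to w_0$, the rescaled pair satisfies
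$$\limsup_{\gamma\to\infty}\frac{\|\nabla(u-aU_{\theta^Y})\|_{L^2(B_8)}+\|h\|_\infty}{|a|}\le Cr^{\frac12+\nu-\alpha},$$
where $C$ may now depend on the data. Its constant in Definition 4.1 is $r\Lambda$. We choose first $r$ small and then $\gamma$ large, and apply Proposition 5.1. The energy limit follows from $|\nabla w|^2=\frac\gamma2|\nabla u|^2$. ∎

## 6. A concrete design problem

It remains to prove Theorem 2.2(b). Nonconvex domains that pin a triple junction go back to [27]. For minimality we use the paired calibration of [20].

### 6.1. The design domain

Let $\Delta$ be the open triangle with vertices $\tau(\theta_j^Y)$. Let $\Sigma_i$ be its side in the $i$-th sector, with outer normal $\nu_i$. To $\Sigma_i$ we attach an isosceles trapezoid $D_i$ of height $iR$, whose legs open outwards at 15° to $\nu_i$. Let $\Omega$ be the resulting polygon, and prescribe the areas of $\chi_0=Y|_\Omega$. Note that $P(\chi_0;\Omega)=3$.

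**Lemma 6.1.** *For large $R$, condition (B1) holds.*

*Proof.* Let $\chi$ be admissible with $P(\chi;\Omega)\le3$. By the relative isoperimetric inequality, one phase fills $D_i$ up to an area that is bounded independently of $R$. The areas of the trapezoids are asymptotically in the ratio $1:4:9$, so for large $R$ this phase must be phase $i$. By the coarea formula, some cross-section of $D_i$ parallel to $\Sigma_i$ lies entirely in phase $i$.

Let $t_i$ be the length of the part of $\Sigma_i$ on which the trace from $\Delta$ is not phase $i$. We slice $D_i$ along the lines through the intersection point of its extended legs. The central projection onto $\Sigma_i$ has Lipschitz constant at most $1/\cos15^\circ$, so
$$P(\chi;D_i\cup\Sigma_i)\ge t_i\cos15^\circ .$$

The vectors $\xi_i=\nu_i/\sqrt3$ satisfy $|\xi_i-\xi_j|=1$ for $i\ne j$. Applying the divergence theorem to $\xi_i$ on $\Omega_i\cap\Delta$ and summing gives
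$$P(\chi;\Delta)\ge3-\tfrac{\sqrt3}2\sum_it_i .$$
Since $\cos15^\circ>\sqrt3/2$, all $t_i$ vanish, each $D_i$ is pure, and the last inequality is an equality. Hence the normal pointing from phase $i$ to phase $j$ is $\xi_j-\xi_i$ almost everywhere on their interface.

The indicator function of $\Omega_j$ is then nondecreasing in the direction of the ray shared by the sectors $i$ and $j$. A line in this direction that starts in the $i$-th sector leaves $\Delta$ through $\Sigma_i$, where this function vanishes. Thus $\Omega_j$ does not meet the $i$-th sector, and $\chi=\chi_0$. ∎

### 6.2. The attached mass

We need two properties of $\mathbb C^1$. Both are open conditions, so by Proposition 3.2 it suffices to check them for (3.1) with $\eta=0$.

- **(i)** The fundamental matrix is $-E\log|x|+O(1)$, where the positive definite matrix $E$ has a simple largest eigenvalue. Indeed, $\mathbb C^1$ is an affine image of an isotropic tensor, so $E$ is a multiple of $G_1$, which is not a multiple of $I$.
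- **(ii)** Every solution of the homogeneous system that is parallel to a fixed vector $v\neq0$ is a polynomial. Indeed, the two scalar equations for its amplitude have a common complex characteristic $\xi\neq0$ only if $(G_1^{-1}\xi\cdot\xi)v+(G_1^{-1}v\cdot\xi)\xi=0$. This fails if $\xi$ is parallel to $v$. Otherwise both coefficients would vanish, which contradicts the positivity of $G_1$. Two quadratic forms in two variables without a common zero generate all cubic forms, so all third derivatives vanish.

**Lemma 6.2.** *For $\mathbb C\in\mathcal U$, any $\Gamma_D$ and any $\rho^i$, there is an attached mass for which (B2) and (B3) hold.*

*Proof.* Let $\mathcal G:L^2\to H_D^1$ be the solution operator of the static problem for $\chi_0$. By the Maz'ya–Plamenevskii formula [19, 24],
$$a(\mathcal Gh)=\int_\Omega W\cdot h .$$
Here $W$ solves the homogeneous system in $\Omega\setminus\{0\}$, and near $0$ it differs by an $H^1$ function from a nontrivial homogeneous solution of degree $-\alpha$.

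That solution cannot vanish on a sector, by uniqueness for the angular differential equation. So $W$ is not a polynomial in phase 1. Let $e$ be a unit eigenvector for the largest eigenvalue of $E$. By (ii), there is an interior point $x_0$ of phase 1 with $W(x_0)\cdot e\ne0$.

Let $\omega_s$ be a standard mollifier of radius $s$ centered at $x_0$. By (i), the operator $v\mapsto\mathcal G(\omega_sv)$ on $L^2(\omega_s\,dx)$ differs from
$$v\mapsto|\log s|\,E\int\omega_sv$$
by an operator whose norm stays bounded as $s\to0$. For small $s$, its largest eigenvalue $\mu_s$ is therefore simple. Its normalized eigenfunction $v_s=\mu_s^{-1}\mathcal G(\omega_sv_s)$ satisfies $\int\omega_s|v_s-e|^2\to0$, up to sign. Hence
$$\mu_s\,a(v_s)=\int\omega_sW\cdot v_s\longrightarrow W(x_0)\cdot e\neq0 .$$

We fix a small $s$ and take $\rho_0=M\omega_s$. As $M\to\infty$, the compact self-adjoint operators $v\mapsto M^{-1}\mathcal G(\rho_{\chi_0}v)$ on $H^1_D$, equipped with the elastic scalar product, converge in norm to $v\mapsto\mathcal G(\omega_sv)$. For large $M$, their largest eigenvalue $1/(M\lambda_1^{\chi_0})$ is thus simple. The corresponding eigenfunctions converge to a multiple of $v_s$, and by (2.1) their singular coefficients converge as well. This gives (B2) and (B3). ∎

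Lemmas 6.1 and 6.2 complete the proof of Theorem 2.2.
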